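# The error of the continuum limit of drifting games

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund and Opper simplified the potential recursion of drifting games whose steps form a centered simplex, and obtained a differential equation from it by formal expansion. We treat every finite step set that surrounds the origin. For Lipschitz losses we prove that the potential has a continuum limit, and we determine the exponent of the worst-case error after $T$ rounds. When the drift is positive there are exactly two cases. If the origin lies in the convex hull of at most $d$ steps, where $d$ is the dimension, the error is $\Theta(T^{-1/4})$. Otherwise it is $T^{-1/2}$ up to one logarithmic factor.

## 1 Introduction

In [15], Schapire introduces drifting games and solves them with a recursively defined potential. Two later papers study this potential when the steps are small and the rounds are many.

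First, in [7], Freund and Opper consider *normal* step sets, which consist of $d+1$ vectors that span $\mathbb R^d$ and sum to zero. Their theorem reduces the recursion, for small drift, to an average minus a multiple of the norm of a slope. Assuming that the potential is smooth, they then derive a differential equation. They do not prove convergence or bound the error.

Second, in [18], Wang and Kohn prove convergence, with polynomial error bounds, for the step sets $\{-1,1\}$ and $[-1,1]$ with a threshold loss. Their treatment of more general games is heuristic.

In this paper we extend the theorem of [7] to arbitrary finite step sets, prove that the limit exists for every Lipschitz loss, and find the exponent of the error for each step set. The result holds in every dimension and for every norm. The limiting equation is in general neither convex nor concave and can be degenerate. Our proofs use no regularity theory for it.

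The paper is organized as follows. Section 2 reviews the game and earlier error bounds. Section 3 divides step sets into two classes, and Section 4 solves one round of the game. Section 5 states the main theorem. Section 6 develops a tool for comparing different step sizes, and Sections 7 and 8 use it to prove the upper bounds. Section 9 gives explicit losses that prove the lower bounds.

## 2 Background

### 2.1 The game and its potential

A game is specified by a step set $B\subset\mathbb R^d$, a norm $\|\cdot\|$, a drift $\delta\ge0$, a loss function and a number of rounds $T$. There are $m$ sheep, which start at the origin. In each round the shepherd assigns a vector $w_i$ to sheep $i$. The adversary then moves the sheep by steps $z_i\in B$ satisfying $\sum_i w_i\cdot z_i\ge\delta\sum_i\|w_i\|$. The shepherd pays the average loss of the final positions.

Schapire's potential $\phi_T$ equals the loss, and
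$$\phi_{n-1}(x)=\inf_w\max_{z\in B}\{\phi_n(x+z)+w\cdot z-\delta\|w\|\}.\tag{1}$$
The shepherd can guarantee a loss of at most $\phi_0(0)$. If the adversary can exceed the required drift in every direction, this guarantee is optimal as $m\to\infty$ [15, Theorems 1 and 2]. We therefore study the potential itself.

We write $\|\cdot\|_*$ for the dual norm and $|\cdot|$ for the Euclidean norm. Lipschitz constants are Euclidean.

### 2.2 Why go beyond normal step sets?

The continuum limit is used to make boosting algorithms adaptive [6, 7], and many natural step sets are not normal. Weak hypotheses that may abstain give $B=\{-1,0,1\}$. Hypotheses that predict $d$ binary labels give $B=\{-1,1\}^d$. We will see that the first game, and the second for $d\ge2$, approach their limits polynomially more slowly than any normal game.

### 2.3 What is known about the error?

For normal sets the recursion is a backward stochastic difference equation; see [4] for convergence results on such equations. For $B=\{-1,1\}$ and Lipschitz loss, the results of Briand, Geiss, Geiss and Labart [2] give error $O(T^{-1/2})$.

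With zero drift, the limit is an instance of Peng's central limit theorem [14]. Krylov [13] and Huang and Liang [9] prove the rate $T^{-1/6}$, allowing degeneracy. Song [16] recently obtained $T^{-1/2}\log T$ in the nondegenerate one-dimensional case. These results concern convex equations, whereas the drift adds a concave term.

For nonconvex (Isaacs) equations that are uniformly elliptic or parabolic, [3, 12, 17] give algebraic rates with unspecified exponents. Jakobsen [10] treats degenerate equations of obstacle type.

We borrow several standard ideas. Averaging translates of a supersolution to bound an error is due to Krylov [11]. Inf-convolution and doubling of variables come from viscosity theory [5]. We also use operator splitting, a Littlewood–Paley decomposition, and the energy identity familiar from backward stochastic equations. The main additional ingredient is a heavy-tailed averaging kernel, built so that the discretization error is absorbed by the slack in the supersolution inequality.

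## 3 Generic and degenerate step sets

Throughout, $B$ is finite and the origin is interior to its convex hull. We call $B$ **degenerate** if the origin lies in the convex hull of at most $d$ points of $B$, and **generic** otherwise. For generic $B$, let $\delta_0>0$ be the $\|\cdot\|_*$-distance from the origin to the union of these hulls. Normal sets are generic. The sets $\{-1,0,1\}$ and $\{-1,1\}^d$ with $d\ge2$ are degenerate.

Let $\mathcal M(a)$ be the polytope of distributions on $B$ with mean $a$. Its vertices are its members with affinely independent support. Let $\mu_1,\dots,\mu_K$ be the vertices of $\mathcal M(0)$. We write $B_k$, $E_k$ and $\Sigma_k$ for the support, expectation and covariance of $\mu_k$, and $Z_k$ for the span of $B_k$. The matrix $\Sigma_k$ is positive definite on $Z_k$. If $B$ is generic, each $B_k$ has $d+1$ points and $Z_k=\mathbb R^d$.

We will use the following fact about small $a$ and $a'$:
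$$\text{each }\mu\in\mathcal M(a)\text{ is within total variation }C|a-a'|\text{ of some }\mu'\in\mathcal M(a').\tag{2}$$
To see this, suppose that the hull of $B$ contains the ball of radius $2r_0$. Mix into $\mu$, with weight $\theta=|a-a'|/r_0$, a distribution with mean $a+(a'-a)/\theta$.

## 4 One round of the game for small δ

**Theorem 1** *If the convex hull of $B$ contains $\{a:\|a\|_*\le\delta\}$, then*
$$\phi_{n-1}(x)=\min_{\|a\|_*\le\delta}\ \max_{\mu\in\mathcal M(a)}E_\mu\phi_n(x+z).\tag{3}$$
*If $B$ is generic and $\delta<\delta_0$, this condition holds and*
$$\phi_{n-1}(x)=\min_{\|a\|_*\le\delta}\ \max_k\{E_k\phi_n(x+z)+a\cdot w_k\},\tag{4}$$
*where $w_k$ is the slope of the affine function that agrees with $\phi_n(x+\cdot)$ on $B_k$.*

In words, the shepherd chooses the mean of a step and the adversary chooses its distribution. For a normal set, $K=1$ and $\mu_1$ is uniform. Then (4) is the average of $\phi_n(x+z)$ minus $\delta\|w_1\|$, which is the formula of [7]. Equation (3) is an application of linear programming duality, in the spirit of the randomized adversary of [15].

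**Proof:** Substitute $-\delta\|w\|=\min_{\|a\|_*\le\delta}(-w\cdot a)$ in (1) and exchange the two minimizations. By duality,
$$\inf_w\max_z\{\phi_n(x+z)+w\cdot(z-a)\}=\max_{\mu\in\mathcal M(a)}E_\mu\phi_n(x+z).$$
The right side is continuous in $a$ on the hull of $B$. This gives (3).

Let $B$ be generic. The ball $\{\|a\|_*<\delta_0\}$ is connected and meets no hull of $d$ or fewer steps. Hence a simplex with vertices in $B$ contains either the whole ball or none of it. For $a$ in the ball, the vertices of $\mathcal M(a)$ therefore have supports $B_1,\dots,B_K$. The expectation under the $k$th vertex is $E_k\phi_n(x+z)+a\cdot w_k$. ∎

## 5 The continuum limit and its error

We use the scaling of [7]. Fix $\gamma\ge0$ and a function $L$. The game with $T$ rounds has drift $\delta=\gamma/\sqrt T$ and loss $L(x/\sqrt T)$. Put $\Gamma=\{a:\|a\|_*\le\gamma\}$ and
$$S_hf(x)=\min_{a\in\Gamma}\max_{\mu\in\mathcal M(\sqrt h\,a)}E_\mu f(x+\sqrt h\,z),\qquad u_T(t,\cdot)=S_{1/T}^{\lfloor tT\rfloor}L.$$
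Here $t$ is the time that remains. By Theorem 1, $\phi_n(x)=u_T(1-n/T,x/\sqrt T)$ for large $T$. In particular, $\phi_0(0)=u_T(1,0)$.

The positive constants $c,C,T_0$ below depend only on $B$, the norm and $\gamma$.

**Theorem 2** *For every 1-Lipschitz $L$, the functions $u_T$ converge uniformly on $[0,1]\times\mathbb R^d$ to the viscosity solution $u$ of*
$$\partial_tu=\tfrac12\max_k\operatorname{tr}(\Sigma_k\nabla^2u)-\gamma\|\nabla u\|,\qquad u(0,\cdot)=L.\tag{5}$$
*Moreover, the following hold for $T\ge T_0$.*

*(a) If $B$ is generic, then*
$$\sup|u_T-u|\le CT^{-1/2}\log T.$$
*For each such $T$, some 1-Lipschitz loss has $u_T(1,0)-u(1,0)\ge cT^{-1/2}$.*

*(b) If $B$ is degenerate, then*
$$\sup|u_T-u|\le CT^{-1/4}.$$
*If $\gamma>0$, a single 1-Lipschitz loss has $u(1,0)-u_T(1,0)\ge cT^{-1/4}$ for all such $T$.*

Before the proof we explain why the cases differ. With degenerate steps, the adversary of the limit game can switch off the diffusion in some direction while the sheep drift in that direction. The discrete adversary must produce the same drift with about $\sqrt T$ actual steps. Their number fluctuates by $T^{1/4}$, which is $T^{-1/4}$ after scaling. Part (b) shows that no other source of error is larger.

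The theorem has two limitations. It does not give sharp rates for discontinuous losses, such as the one in [18]. It also leaves a factor $\log T$ open in (a). For $B=\{-1,1\}$ that factor is unnecessary by [2].

We now begin the proof. Define
$$P_hf(x)=\max_kE_kf(x+\sqrt h\,z),\qquad Q_sf(x)=\min_{a\in\Gamma}f(x+sa).$$
The operators $S_h,P_h,Q_s$ are monotone and positively homogeneous. They commute with translations and with adding constants, so they preserve Lipschitz bounds. Also $S_h\le P_h$.

Following the optimal choices expresses $S_h^nf(x)$ as $Ef(x+\sqrt h\sum_{i\le n}z_i)$, where the steps have conditional means $O(\sqrt h)$. For $P_h$ these means are zero. Hence, for 1-Lipschitz $f$,
$$|S_h^nf-f|\le C(\sqrt{nh}+nh),\qquad|P_h^nf-f|\le C\sqrt{nh}.\tag{6}$$

Let $\kappa_T=T^{-1/2}\log T$ if $B$ is generic, and $\kappa_T=T^{-1/4}$ otherwise. The upper bounds reduce to a comparison of two discrete games.

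**Proposition 3** *Let $L$ be 1-Lipschitz, let $T_1,T_2$ be multiples of $T\ge T_0$, and let $t\in[0,1]$ be a multiple of $1/T$. Then $u_{T_2}(t,\cdot)\le u_{T_1}(t,\cdot)+C\kappa_T$.*

Assume the proposition. Compare each of $u_T$ and $u_{T'}$ with $u_{TT'}$, in both directions, and use (6) at intermediate times. This gives $\sup|u_T-u_{T'}|\le C(\kappa_T+\kappa_{T'})$. So a uniform limit $u$ exists, and $\sup|u_T-u|\le C\kappa_T$. By (6), $u$ is uniformly continuous.

For smooth $\psi$ with bounded derivatives, Taylor's formula and (2) give
$$S_h\psi=\psi+h\Big(\tfrac12\max_k\operatorname{tr}(\Sigma_k\nabla^2\psi)-\gamma\|\nabla\psi\|\Big)+O(h^{3/2}).\tag{7}$$
A uniform limit of a monotone consistent scheme is a viscosity solution [1], so $u$ solves (5). It is the only uniformly continuous solution, by the comparison theorem of [8] for degenerate parabolic equations and solutions of at most linear growth.

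It remains to prove Proposition 3 and the lower bounds.

## 6 Changing the step size

In Sections 6–8 we put $\epsilon=T^{-1/2}$, $h=1/T_1$ and $h'=1/T_2$, so that $h,h'\le\epsilon^2$. Unprimed operators use $h$ and primed operators use $h'$.

Points of space-time are $X=(t,x)$ and $Y=(s,y)$, and we set $\langle Y\rangle=|y|+\sqrt{|s|}$. Convolutions are over $\mathbb R\times\mathbb R^d$. All measures below have finite moments of every order, and all functions have polynomial growth. Define
$$H_kF(t,x)=\frac{F(t,x)-E_kF(t-h,x+\sqrt h\,z)}{h}.$$
For generic $B$, the slope of $F(t-h,\cdot)$ on $x+\sqrt hB_k$ is
$$D_kF(t,x)=h^{-1/2}\,\Sigma_k^{-1}E_k\big[z\,F(t-h,x+\sqrt h\,z)\big].$$

Let $\Lambda$ be a large constant and put $\ell=\Lambda\epsilon$. A *scale* is one of the numbers $\ell,2\ell,4\ell,\dots$, and sums over $r$ run over scales. Let $R$ be the first scale that is at least 1. For a frequency $\zeta=(\tau,\xi)$, write $r\circ\zeta=(r^2\tau,r\xi)$.

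Fix an even Schwartz probability density whose Fourier transform is supported in the unit ball. Let $\rho_0$ be its dilation by $\ell^2$ in time and $\ell$ in space.

**Lemma 4** *If $\Lambda$ is large enough, there are signed measures $e_{k,r}$ and $f_{k,r}$, each with integral zero, such that*
$$(H_k'-H_k)\rho_0=f_{k,\ell}*\rho_0,\qquad f_{k,r}-f_{k,2r}=H_ke_{k,r},\tag{8}$$
$$\int\Big(1+\frac{\langle Y\rangle}{r}\Big)^nd|e_{k,r}|\le\frac{C_n\epsilon}{r},\qquad\int\Big(1+\frac{\langle Y\rangle}{r}\Big)^nd|f_{k,r}|\le\frac{C_n\epsilon}{r^3}\tag{9}$$
*for every $n$. If $B$ is generic, there are also matrix-valued measures $b_k,b_k'$, whose integrals are the identity matrix, such that*
$$\nabla\rho_0=b_k*D_k\rho_0,\quad D_k'\rho_0=b_k'*D_k\rho_0,\quad\int\Big(1+\frac{\langle Y\rangle}{\ell}\Big)^nd(|b_k|+|b_k'|)\le C_n.$$
*The constants $C_n$ do not depend on $\Lambda$.*

**Proof:** Fix $k$ and work on $\mathbb R\times Z_k$. We regard measures on this subspace as measures on the whole space. Since $E_kz=0$, the function
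$$\sigma(\theta;\zeta)=\theta^{-2}\big(1-e^{-i\theta^2\tau}E_ke^{i\theta\xi\cdot z}\big)$$
extends smoothly to $\theta=0$. There it equals $i\tau+\frac12\xi\cdot\Sigma_k\xi$, which vanishes only at $\zeta=0$. The Fourier multiplier of $H_k$ is $\sigma(\sqrt h;\zeta)=r^{-2}\sigma(\sqrt h/r;r\circ\zeta)$.

Let $\chi$ be an even smooth cutoff with compact support that equals 1 on the unit ball. Put $\theta=\sqrt h/r$ and $\theta'=\sqrt{h'}/r$. Both are at most $\epsilon/r\le1/\Lambda$. Define
$$\Phi_1(\zeta)=\big(\sigma(\theta';\zeta)-\sigma(\theta;\zeta)\big)\chi(\zeta),\qquad\Phi_2(\zeta)=\Big(\frac{\sigma(\theta';\zeta)}{\sigma(\theta;\zeta)}-1\Big)\big(\chi(\zeta)-\chi(2\circ\zeta)\big).$$
The last factor is supported in a fixed compact set that omits the origin. For large $\Lambda$, $|\sigma(\theta;\cdot)|$ is bounded below on that set. Hence $\Phi_1$, $\Phi_2$ and each of their derivatives are $O(\epsilon/r)$. Their inverse Fourier transforms are real, and are $O(\epsilon/r)$ in every Schwartz seminorm.

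Let $f_{k,r}$ and $e_{k,r}$ have Fourier transforms $r^{-2}\Phi_1(r\circ\zeta)$ and $\Phi_2(r\circ\zeta)$. Both transforms vanish at the origin. Rescaling gives (9), and comparing transforms gives (8).

For generic $B$, the multiplier of $D_k$ is $N(\sqrt h;\zeta)\,i\xi$, where
$$N(\theta;\zeta)=e^{-i\theta^2\tau}\,\Sigma_k^{-1}E_k\Big[zz^{\top}\int_0^1e^{i\lambda\theta\xi\cdot z}d\lambda\Big].$$
The matrix $N(0;\zeta)$ is the identity, and $N(\sqrt h;\zeta)=N(\sqrt h/\ell;\ell\circ\zeta)$. For large $\Lambda$ it is therefore uniformly invertible on the support of $\chi(\ell\circ\zeta)$. Let $b_k$ and $b_k'$ have transforms $\chi(\ell\circ\zeta)N(\sqrt h;\zeta)^{-1}$ and $\chi(\ell\circ\zeta)N(\sqrt{h'};\zeta)N(\sqrt h;\zeta)^{-1}$. The bounds follow by the same rescaling. ∎

Let $\rho$ be the convolution of $\rho_0$ with a measure, and let $r_*$ be a scale. Summing (8) gives
$$H_k'(\rho*F)=\Big(\rho+\sum_{r<r_*}e_{k,r}*\rho\Big)*H_kF+f_{k,r_*}*\rho*F.\tag{10}$$
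We will choose $\rho$ so that the kernel in parentheses is nonnegative for all $k$ at once. Lower bounds on $H_kF$ then pass from one step size to the other.

## 7 The upper bound for generic sets

**Step 1: a supersolution for all times.** Put $U_n=S^nL$ for $n\ge0$. For $n\ge1$ put
$$U_{-n}(x)=EL(x+\sqrt{nh}\,G)-C_0\sqrt{nh},$$
where $G$ is a standard Gaussian vector. The Hessian of $U_{-n}$ is $O((nh)^{-1/2})$, so $SU_{-n}\le PU_{-n}\le U_{-n}+C\sqrt{h/n}$. On the other hand, $U_{-n+1}-U_{-n}\ge\frac12(C_0-\sqrt d)\sqrt{h/n}$. For large $C_0$ we therefore have $U_{n+1}\ge SU_n$ for every integer $n$.

Let $U(t,\cdot)=U_{\lfloor t/h\rfloor}$. This function is 1-Lipschitz in space. By (6),
$$|U(X-Y)-U(X)|\le C\omega(Y),\qquad\omega(Y)=\epsilon+\langle Y\rangle+|s|.\tag{11}$$
Formula (4) says that, for any $F$,
$$F(t,\cdot)-S[F(t-h,\cdot)]=h\max_{a\in\Gamma}\min_k\,(H_kF-a\cdot D_kF)(t,\cdot).\tag{12}$$
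Consequently $g_k=H_kU+\gamma\|D_kU\|$ is nonnegative for every $k$.

**Step 2: the kernel.** Let $\pi$ be the probability measure proportional to
$$\rho_0+\sum_k\Big(|b_k|+|b_k'|+\Lambda\sum_{r<1}|e_{k,r}|\Big).$$
By Lemma 4, the normalizing constant lies between 1 and a bound independent of $\Lambda$. Put
$$\rho=\rho_0*\sum_{j\ge0}2^{-j-1}\pi^{*j},\qquad\text{so that}\qquad\rho=\tfrac12\rho_0+\tfrac12\pi*\rho.\tag{13}$$
Then $\rho_0\le2\rho$ and $\pi*\rho\le2\rho$. It follows that $|b_k*\rho|+|b_k'*\rho|\le C\rho$ and $\sum_{r<1}|e_{k,r}|*\rho\le C\rho/\Lambda$. Fix $\Lambda$ so large that
$$\nu_k=\rho+\sum_{r<1}e_{k,r}*\rho$$
lies between $\rho/2$ and $3\rho/2$. It is a probability density.

By (9), each of the $O(\log T)$ scales contributes $O(\epsilon)$ to $\int\omega\,d\pi$. Since $\omega$ is subadditive,
$$\int\omega\,d\pi+\int\omega\,d\rho\le C\kappa_T.\tag{14}$$

**Step 3: the oscillation of the slope.** Averaging does not commute with the term $\gamma\|D_kU\|$. To measure the discrepancy, define
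$$\Delta_Y=U(\cdot-Y)-U,\qquad\Omega_k=\int|D_k\Delta_Y|\,\pi(dY),\qquad q_k=\rho_0*D_kU.$$
We claim that
$$I:=\int|D_kU(X-Y)-q_k(X)|\,\rho(dY)\le C\,\rho*\Omega_k(X).\tag{15}$$
The slopes are bounded, so $I$ is finite. Let $I_0$ be the same integral against $\rho_0$. By (13) and the triangle inequality, $I\le\frac12I_0+\frac12I+\frac12\rho*\Omega_k(X)$.

To bound $I_0$, write $\varphi(Y)=D_kU(X-Y)$ and let $Y,Y'$ be independent with law $\rho_0$. Then
$$I_0\le E|\varphi(Y)-\varphi(Y')|\le2E|\varphi(Y+Y')-\varphi(Y)|\le C\,\rho*\Omega_k(X),$$
because $\rho_0\le C\pi$ and $\rho_0\le2\rho$. This proves (15).

**Step 4: a correction that pays for the oscillation.** Every function on $B_k$ is the restriction of an affine function. So any function $\Delta$ satisfies the exact identity
$$H_k(-\Delta^2)=D_k\Delta\cdot\Sigma_kD_k\Delta-(\Delta+\bar\Delta)H_k\Delta,$$
where $\bar\Delta(t,x)=E_k\Delta(t-h,x+\sqrt h\,z)$.

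We apply this to $\Theta_Y=-\Delta_Y^2/\omega(Y)$. By (11), $|\Delta_Y|\le C\omega(Y)$ everywhere. By the definition of $g_k$,
$$|H_k\Delta_Y|\le g_k+g_k(\cdot-Y)+C|D_k\Delta_Y|.$$
Hence, for every $M>0$,
$$\begin{aligned}H_k\Theta_Y&\ge\frac{c|D_k\Delta_Y|^2}{\omega(Y)}-C|D_k\Delta_Y|-C\big(g_k+g_k(\cdot-Y)\big)\\&\ge M|D_k\Delta_Y|-C_M\,\omega(Y)-C\big(g_k+g_k(\cdot-Y)\big),\end{aligned}\tag{16}$$
where only $C_M$ depends on $M$. We also have $|\Theta_Y|\le C\omega(Y)$. Finally, $|D_k\Theta_Y|\le C|D_k\Delta_Y|$, because the size of a slope is comparable to $h^{-1/2}$ times the oscillation over the simplex.

For $\alpha\in(0,1]$ set
$$F=U+\alpha\int\Theta_Y\,\pi(dY),\qquad v=\rho*F.$$
By (11) and (14), $|v-U|\le C\kappa_T$. By (16),
$$H_kF\ge g_k-C\alpha(g_k+\pi*g_k)-\gamma\|D_kU\|+\alpha M\Omega_k-C_M\kappa_T.$$

**Step 5: conclusion.** We convolve the last inequality with $\nu_k$. Since $\rho/2\le\nu_k\le3\rho/2$ and $\pi*\rho\le2\rho$, we can fix $\alpha$, independently of $M$, so that the terms containing $g_k$ have a nonnegative sum. By (15), $\nu_k*\|D_kU\|\le\|q_k\|+C\rho*\Omega_k$.

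Since $f_{k,R}$ has integral zero, (9), (11) and the bound on $|v-U|$ give $|f_{k,R}*v|\le C\epsilon$. Thus (10) yields
$$H_k'v\ge-\gamma\|q_k\|+(\alpha M/2-C)\,\rho*\Omega_k-C_M\kappa_T.$$

By Lemma 4, $\nabla v=b_k*\rho*D_kF$ and $D_k'v=b_k'*\rho*D_kF$. Both kernels integrate to the identity and are bounded by $C\rho$. Also $|D_kF-D_kU|\le C\Omega_k$. So (15) gives
$$|\nabla v-q_k|+|D_k'v-q_k|\le C\,\rho*\Omega_k.$$

At each point choose $a\in\Gamma$ with $a\cdot\nabla v=-\gamma\|\nabla v\|$. This choice does not depend on $k$, and it satisfies $a\cdot D_k'v\le-\gamma\|q_k\|+C\rho*\Omega_k$. Taking $M$ large, we obtain
$$H_k'v-a\cdot D_k'v\ge-C\kappa_T\qquad\text{for all }k.$$
By (12) for $h'$, this means that $v(t,\cdot)\ge S'[v(t-h',\cdot)]-C\kappa_Th'$. Iterating from $v(0,\cdot)\ge L-C\kappa_T$ gives
$$u_{T_2}(t,\cdot)\le v(t,\cdot)+C\kappa_T\le u_{T_1}(t,\cdot)+C\kappa_T.$$
This proves Proposition 3 for generic $B$. ∎

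## 8 The upper bound for degenerate sets

The correction in Section 7 needs every $\Sigma_k$ to be invertible. Here we instead let the shepherd act only about $T^{1/4}$ times. Put $\eta=T^{-1/4}$, so that $\epsilon=\eta^2$. We may assume that the time $t$ in Proposition 3 is positive.

**Step 1: separating drift from diffusion.** We claim that
$$|S^nL-(Q_hP)^nL|\le C\eta\qquad\text{for }nh\le1.\tag{17}$$
Suppose that $f(x)\le g(y)+|x-y|^2/\eta+\lambda$ for all $x,y$. Fix $a\in\Gamma$. By (2), any law in either of $\mathcal M(\sqrt h\,a)$ and $\mathcal M(0)$ can be coupled with a law in the other so that the steps differ with probability $O(\sqrt h)$. Call these steps $z$ and $z'$, respectively. Then $\sqrt h\,z-(ha+\sqrt h\,z')$ has mean zero and second moment $O(h^{3/2})$.

It follows that both pairs $(Sf,Q_hPg)$ and $(Q_hPf,Sg)$ satisfy the same inequality as $(f,g)$, with $\lambda$ increased by $Ch^{3/2}/\eta$. The pair $(L,L)$ satisfies it with $\lambda=\eta/4$. Since $\sqrt h/\eta\le\eta$, iteration proves (17).

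**Step 2: blocks.** Choose times $0=t_0<\dots<t_N=t$ whose gaps $s_j=t_{j+1}-t_j$ equal $\lceil\eta T\rceil/T$, except that the last may be shorter. Then $N\le C/\eta$. Put
$$V_0=L,\qquad V_{j+1}=Q_{s_j}P^{s_j/h}V_j,$$
and define $V_j'$ in the same way with $h'$.

We have $PQ_s\le Q_sP$, and $Q_sQ_{s'}=Q_{s+s'}$ because $\Gamma$ is convex. Hence
$$P^nQ_{nh}\le(Q_hP)^n\le Q_{nh}P^n.$$
Applying the upper bound in each block gives $(Q_hP)^{t/h}L\le V_N$.

For the reverse bound, modify the product that defines $V_N$. Drop the outermost $Q$, replace every other $Q_{s_j}$ by $Q_{s_{j+1}}$, and replace $L$ by $Q_{s_0}L+C\eta$. None of these changes decreases the product. The result is the product of the lower bounds, plus $C\eta$.

Together with (17), this shows that $|u_{T_1}(t,\cdot)-V_N|\le C\eta$. The same holds for $T_2$ and $V_N'$. It therefore suffices to prove
$$V_N'\le V_N+C\eta.\tag{18}$$

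**Step 3: a supersolution for each block.** From now on $t$ is a free variable. For 1-Lipschitz $f$, let
$$\check f(x)=\inf_y\{f(x+y)+|y|^2/\eta\}.$$
This function is 1-Lipschitz and lies between $f-\eta/4$ and $f$. The function $\check f-|x|^2/\eta$ is concave. The operation commutes with $Q_s$, and $P\check f\le(Pf)^\vee$.

Let $\beta=\max_{z\in B}|z|^2$ and fix $j$. Put $G_i=(P^iV_j)^\vee$ for $i\ge0$, and $G_i=\check V_j+\beta ih/\eta$ for $i<0$. Then $G_{i+1}\ge PG_i$ for all $i$. For negative $i$ this follows from the concavity just noted. Define, for all real $t$,
$$U_j(t,\cdot)=\inf_{i\in\mathbb Z}\big\{G_i+\beta|t-t_j-ih|/\eta\big\}.$$
This function has four properties.

1. $H_kU_j\ge0$ for every $k$. To see this, shift $i$ by one in the infimum and use $G_{i+1}\ge PG_i$.
2. $U_j$ is 1-Lipschitz in $x$ and $\beta/\eta$-Lipschitz in $t$, and $U_j-|x|^2/\eta$ is concave in $x$. Each term of the infimum has these properties.
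3. $G_n-C\eta\le U_j(t_j+nh,\cdot)\le G_n$ for $n\ge0$. Here the terms with $i<0$ equal the term with $i=0$. For $i\ge0$, use (6) and $C\sqrt s\le\beta s/\eta+C'\eta$.
4. If $\check V_j\ge\lambda-|\cdot-x|^2/\eta$, then $U_j(t,\cdot)\ge\lambda-|\cdot-x|^2/\eta-\beta|t-t_j|/\eta$. Indeed, $G_i\ge\lambda-|\cdot-x|^2/\eta-\beta|i|h/\eta$ for all $i$. For $i\ge0$ this follows from $G_i\ge P^iG_0$.

By properties 2 and 3, there is a constant $C_1$ such that $|U_{j+1}-U_j|\le C_1\eta$ at all times in $[t_{j+1},t_{j+1}+h]$. Define
$$\widehat U=U_j+C_1\eta j\qquad\text{for }t\in[t_j,t_{j+1}),$$
with the first interval extended to $-\infty$ and the last to $+\infty$. The added constants ensure that $H_k\widehat U\ge0$ across the junctions as well as within the blocks.

The jumps of $\widehat U$ are $O(\eta)$ in size and at least $\eta$ apart. Hence
$$|\widehat U(X-Y)-\widehat U(X)|\le C\omega_\eta(Y),\qquad\omega_\eta(Y)=\eta+\langle Y\rangle^2/\eta.\tag{19}$$
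Each $U_j$ satisfies the same bound.

**Step 4: two kernels.** Using all scales anew in each block would lose a logarithm. We therefore restart only the scales below $\eta$. Let $A_1$ be the sum of $\sum_k\sum_{r<\eta}|e_{k,r}|$ and its reflection through the origin. Let $A_2=\sum_k\sum_{\eta\le r<1}|e_{k,r}|$ and $A=A_1+A_2$. Fix $\Lambda$ so that $A$ has mass at most $1/2$, and take $T_0$ so large that $\ell<\eta$. Put
$$\rho_1=\Big(1-\int dA_1\Big)\,\rho_0*\sum_{n\ge0}A_1^{*n},\qquad\rho_2=A_2*\rho_1*\sum_{n\ge0}A^{*n}.$$
Then $\rho_1$ is an even probability density, and
$$\rho_1\ge A_1*\rho_1,\qquad\rho_2=A*\rho_2+A_2*\rho_1.\tag{20}$$
Let $p$ be the mass of $\rho_2$. Sum (9) over the scales, and use the subadditivity of $\langle\cdot\rangle$ in the two geometric series. This gives
$$\int\langle Y\rangle^2d\rho_1\le C\epsilon\eta,\qquad\int\langle Y\rangle^4d\rho_1\le C\eta^4,\qquad p\le C\eta,\qquad\int\langle Y\rangle^2d\rho_2\le C\epsilon.\tag{21}$$

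Define
$$\Psi=\rho_2*\widehat U,\qquad v_j=\rho_1*U_j+\Psi.$$
The function $\Psi$ is $p$-Lipschitz in space. By (19) and (21),
$$|\Psi-p\widehat U|\le C\eta.\tag{22}$$

Let $r_*$ be the first scale that is at least $\eta$. Write $e_1=\sum_{r<\eta}e_{k,r}$ and $e_2=\sum_{\eta\le r<1}e_{k,r}$, and let $\Delta_j=U_j+C_1\eta j-\widehat U$. Apply (10) to both parts of $v_j$, and use $f_{k,r_*}=H_ke_2+f_{k,R}$. We get
$$\begin{aligned}H_k'v_j={}&(\rho_1+e_1*\rho_1)*H_kU_j+\big(\rho_2+(e_1+e_2)*\rho_2+e_2*\rho_1\big)*H_k\widehat U\\&+f_{k,R}*(\rho_1+\rho_2)*\widehat U+f_{k,r_*}*\rho_1*\Delta_j.\end{aligned}$$
The first two terms are nonnegative by (20). By (9) and (19), the third is at most $C\epsilon/\eta=C\eta$ in absolute value.

For the fourth term, let $t\in[t_j,t_{j+1}]$. Since $\Delta_j$ vanishes on the $j$th block, $|\Delta_j(X-Y)|\le C\omega_\eta(Y)$. Moreover, $\Delta_j(X-Y)=0$ unless $t$ is within $|s|$ of an end of the block. At most $2(|s|/h'+1)$ of the times $t=t_j+ih'$ in the block satisfy this condition.

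Take the supremum over $x$ and $k$ of the absolute value of the fourth term, and sum over these times with weight $h'$. By (9) and (21), the sum is at most
$$C\sum_k\int(|s|+h')\,\omega_\eta(Y)\,d(|f_{k,r_*}|*\rho_1)\le C\,\frac{\epsilon}{\eta^3}\,\eta^3=C\epsilon.$$
The third term contributes at most $C\eta s_j\le C\epsilon$ to the corresponding sum. Iterating over the block therefore gives
$$(P')^{s_j/h'}\big[v_j(t_j,\cdot)\big]\le v_j(t_{j+1},\cdot)+C\epsilon.\tag{23}$$

**Step 5: induction over the blocks.** Let $W_j=(1+p)V_j'$. We show that
$$W_j(x)\le\check V_j(x+y)+|y|^2/\eta+\Psi(t_j,x)+\lambda_j\qquad\text{for all }x,y,\tag{24}$$
with $\lambda_0=C\eta$ and $\lambda_{j+1}=\lambda_j+C\epsilon$. For $j=0$ this follows from (22), property 3 and the Lipschitz bound on $L$.

Assume (24) for $j$. It suffices to prove it for $j+1$ when $|y|\le\eta$. For $|y|>\eta$ it then follows from the case $y=0$, since $\check V_{j+1}$ is 1-Lipschitz. Note that a spatial shift of size $O(\eta)$ changes $\Psi$ by $O(\epsilon)$.

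Apply property 4 with $\lambda=W_j(x)-\Psi(t_j,x)-\lambda_j$, and average against $\rho_1$. Since $\rho_1$ is even, (21) gives
$$W_j(x)\le v_j(t_j,x+y)+|y|^2/\eta+\lambda_j+C\epsilon.$$
Property 2, evenness and (21) also give $\rho_1*U_j\le U_j+C\epsilon$. Apply $(P')^{s_j/h'}$ in the variable $x$ to the last display, and use (23) and property 3:
$$(P')^{s_j/h'}W_j(x)\le(P^{s_j/h}V_j)^\vee(x+y)+|y|^2/\eta+\Psi(t_{j+1},x)+\lambda_j+C\epsilon.$$
Now replace $x$ by $x+s_ja$ and minimize over $a\in\Gamma$. The shift changes $\Psi$ by $O(\epsilon)$, so we obtain (24) for $j+1$.

Finally take $j=N$ and $y=0$. We have $\lambda_N\le C\eta$. Also $\widehat U(t_N,\cdot)\le V_N+C$, so (22) gives $\Psi(t_N,\cdot)\le pV_N+C\eta$. Hence $(1+p)V_N'\le(1+p)V_N+C\eta$. This proves (18) and completes the proof of Proposition 3. ∎

## 9 Explicit losses for the lower bounds

As before, $\epsilon=T^{-1/2}$.

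**Degenerate sets.** Let $\gamma>0$. The origin is in the hull of at most $d$ steps, and these steps span a proper subspace. Let $\xi$ be a unit vector orthogonal to them. Put $\lambda=\gamma\|\xi\|$ and
$$L(x)=\min(0,\lambda-\xi\cdot x).$$
The operator $P_h$ fixes every concave function of $\xi\cdot x$. One inequality is Jensen's, and the other comes from the centered law supported in $\xi^\perp$. Hence
$$(Q_hP_h)^nL(x)=\min\big(0,\lambda(1-nh)-\xi\cdot x\big).$$
Letting $T\to\infty$ in (17) gives $u(1,0)=0$.

In the discrete game, fix $a\in\Gamma$ with $\xi\cdot a=\lambda$ in every round. This can only increase the value. The maximizing laws then define steps $z_1,\dots,z_T$ for which $M_n=\sum_{i\le n}(\xi\cdot z_i-\epsilon\lambda)$ is a martingale with bounded increments. Therefore
$$u_T(1,0)\le E\min(0,-\epsilon M_T)=-\tfrac\epsilon2\,E|M_T|.$$

Let $\beta_0$ be the least nonzero value of $|\xi\cdot z|$ on $B$. Then $(\xi\cdot z)^2\ge\beta_0\,\xi\cdot z$ on $B$. For large $T$, the conditional variance $\sigma_i^2$ of each increment is thus at least $\beta_0\epsilon\lambda-\epsilon^2\lambda^2\ge c\epsilon$.

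Put $V=c\sqrt T$, and let $\tau\le T$ be the first $n$ with $\sum_{i\le n}\sigma_i^2\ge V$. The stopped sum lies in $[V,V+C]$, so $EM_\tau^2\ge V$. The Burkholder–Rosenthal inequality gives
$$EM_\tau^4\le C\,E\Big[\Big(\sum_{i\le\tau}\sigma_i^2\Big)^2+\sum_{i\le\tau}(M_i-M_{i-1})^4\Big]\le CV^2.$$
By optional stopping and Hölder's inequality,
$$E|M_T|\ge E|M_\tau|\ge\frac{(EM_\tau^2)^{3/2}}{(EM_\tau^4)^{1/2}}\ge cT^{1/4}.$$
Thus $u(1,0)-u_T(1,0)\ge cT^{-1/4}$.

**Generic sets.** Write $B_1=\{z_0,\dots,z_d\}$, and choose $\xi$ with $\xi\cdot(z_i-z_0)=2\pi$ for $i=1,\dots,d$. Put
$$\psi(x)=\cos(\xi\cdot x/\epsilon-T\,\xi\cdot z_0),\qquad L=\frac{\epsilon}{|\xi|}(\psi-1).$$
This loss is 1-Lipschitz and nonpositive. By the proof of Theorem 1, the maximizer in $S_{1/T}$ can always choose a law supported on $B_1$. Every path of $T$ such steps from the origin ends where $L=0$. Hence $u_T(1,0)=0$.

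Let $\alpha_k=\frac12\xi\cdot\Sigma_k\xi$, and let $\alpha_->0$ and $\alpha_+$ be the least and greatest of these numbers. With $J(t)=e^{-\alpha_+tT}$, define
$$v(t,x)=\frac\epsilon{|\xi|}\Big[J(t)\big(\psi(x)-1\big)-\frac{\alpha_-}{\alpha_+}\big(1-J(t)\big)\Big].$$
Then $v(0,\cdot)=L$, and for every $k$,
$$\partial_tv-\tfrac12\operatorname{tr}(\Sigma_k\nabla^2v)=\frac{J(t)}{\epsilon|\xi|}\big[(\alpha_+-\alpha_-)-(\alpha_+-\alpha_k)\psi\big]\ge0.$$
Keep $T$ fixed. By (7), $S_h[v(t,\cdot)]\le v(t+h,\cdot)+O(h^{3/2})$ as $h\to0$. Iterating and passing to the limit gives $u\le v$. In particular,
$$u(1,0)\le-\frac{\epsilon\,\alpha_-}{|\xi|\,\alpha_+}\big(1-e^{-\alpha_+}\big)=-cT^{-1/2}.$$
This completes the proof of Theorem 2. ∎
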